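\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cY}{\mathcal Y}
\newcommand{\hmu}{\widehat\mu}
\DeclareMathOperator{\dist}{dist}

\title{Few-for-Many Best-Arm Identification to Second Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Few-for-many identification selects, from $K$ arms with noisy rewards, a few that together serve $M$ objectives. Its known guarantees are either gap-based or valid only as the error probability $\delta$ tends to zero. For Gaussian rewards, we determine how closely the information-theoretic benchmark $T^\star\ell$, where $\ell=\log(1/\delta)$, can be approached at finite confidence. Our algorithm uses $T^\star[\ell+\widetilde O(\sqrt{K\ell}+KM)]+K$ pulls in expectation with known objective groups, and $T^\star[\ell+\widetilde O(\sqrt{(K+M)\ell}+KM)]+K$ with latent groups. We prove that every term in these brackets is necessary in the worst case, up to logarithmic factors. We also improve the leading term of the existing guarantees for sub-Gaussian rewards with dependent coordinates.
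\end{abstract}

\section{Introduction}
A system that must satisfy many criteria can often afford only a few options. \citet{Xue26} modeled the choice of these options as \emph{few-for-many best-arm identification}. The learner pulls $K$ arms with $M$-dimensional rewards and must find, with probability $1-\delta$, the representatives whose largest weighted shortfall over the objectives is smallest. Either the objectives come in known groups, or only a budget of $L$ representatives is given.

Write $\ell=\log(1/\delta)$. Theorems 1 and 2 of \citet{Xue26} bound the cost of two elimination algorithms by $\widetilde O(\sigma^2\sum_a\Gamma_a^{-2}\log(KM/\delta))$, for certain effective gaps $\Gamma_a$. For latent groups and Gaussian rewards, the same paper proves a lower bound asymptotic to $T^\star\ell$, where $T^\star$ is the characteristic time. It also gives an oracle procedure that reaches this bound in probability as $\delta\to0$.

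These results leave the finite-confidence complexity open. The gap sum can exceed $T^\star$ by an arbitrarily large factor, even with four arms and three objectives. The asymptotic statement does not say how small $\delta$ must be when $M$ is large. We therefore study the \emph{excess} $\E[\tau]/T^\star-\ell$, where $\tau$ is the number of pulls. Our contributions are the following.
\begin{itemize}
\item For Gaussian rewards we give an algorithm, \textsc{FM-Soft}, whose excess (apart from $K$ pulls) is $\widetilde O(\sqrt{K\ell}+KM)$ with known groups and $\widetilde O(\sqrt{(K+M)\ell}+KM)$ with latent groups (Theorem~\ref{thm:upper}). It needs no allocation oracle.
\item We prove matching worst-case lower bounds in both settings (Theorem~\ref{thm:lower}). In particular, up to logarithms, the asymptotic rate is attainable uniformly over instances exactly when $\ell\gg KM$.
\item For dependent sub-Gaussian coordinates, we replace the gap sum in the leading term by a characteristic time that is at most twice as large and can be arbitrarily smaller (Theorem~\ref{thm:subg} and Proposition~\ref{prop:compare}).
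\end{itemize}

\paragraph{Related Work.}
The characteristic time and Track-and-Stop are due to \citet{GK16}. First-order optimality in expectation is now known for Gaussian vector rewards with general answer maps \citep{Xue26b}, and the first-order rate has been identified for very general models \citep{DS26}. For scalar rewards, finite-confidence bounds with leading constant $T^\star$ were obtained by \citet{DKM19} and \citet{PBC25}. After $t$ pulls, their analyses lose evidence of order $\sqrt t$ and $t^{3/4}$, respectively. Since $t\approx T^\star\ell$, the resulting bounds on the excess grow polynomially with $T^\star$. Ours grows as $\log\log T^\star$. \citet{DKM19} raise the questions of the right dependence on $K$ and of lower bounds on the lower-order terms. For general scalar Gaussian problems, \citet{CGLQW17} prove an upper bound $O(T^\star(\ell+K^3+K\log(1/\Delta)))$, where $\Delta$ is the distance to the nearest alternative, and a worst-case lower bound $\Omega(T^\star(\ell+K))$. Neither tracks the leading constant. See also \citet{SJR17} on moderate confidence, and \citet{DA26} on second-order effects in testing a single mean.

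Several of our tools are borrowed. Exploring first and then verifying a candidate follows \citet{Karnin16} and \citet{CGLQW17}. Optimistic rewards, and exponential weights over convex pieces of the alternative set, appear in \citet{DKM19}. Arms are chosen by Exp3 \citep{ACFS02}; \citet{SWJ26} use a different bandit algorithm to accumulate evidence against a global null. The lower bound uses the least favorable mixture of \citet{DK19} and moment matching as in \citet{LNS99}, \citet{CL11} and \citet{BCG18}. The new step in the upper bound is to feed Exp3 a scalar measurement of the evidence gained at each step. This removes the product $KM$ from the square-root term.

\section{Preliminaries}
There are $K\ge2$ arms, and an instance is a matrix of means $\mu\in\Theta=[0,1]^{K\times M}$ with rows $\mu_a$. In the \emph{Gaussian model}, a pull of arm $a$ returns an independent $\mathcal N(\mu_a,\sigma^2I_M)$ vector. In the \emph{sub-Gaussian model}, each noise coordinate is $\sigma^2$-sub-Gaussian given the past, and the coordinates may be dependent. Weights $\lambda_m>0$ are known, and $\mu_m^\star=\max_a\mu_{a,m}$. We assume $\delta\le1/e$. The letters $c,C$ denote positive absolute constants, $\|\cdot\|$ is the Euclidean norm, and $\Delta_K$ is the simplex.

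\paragraph{Known Objective Groups.}
A partition $G_1,\dots,G_Q$ of $[M]$ is given. An answer is a tuple $(a_1,\dots,a_Q)$. It is optimal if each $a_q$ minimizes $\max_{m\in G_q}\lambda_m(\mu_m^\star-\mu_{a,m})$ over $a$.

\paragraph{Latent Objective Groups.}
A budget $1\le L<K$ is given. An answer is a set $S$ of $L$ arms. It is optimal if it minimizes $\Phi(S)=\max_m\lambda_m(\mu_m^\star-\max_{a\in S}\mu_{a,m})$.

\paragraph{Characteristic Times.}
Let $\cA_i\subset\Theta$ be the set of instances on which answer $i$ is not optimal. An algorithm is \emph{$\delta$-correct} if, on every instance, it stops with a non-optimal answer with probability at most $\delta$. As in \citet{Xue26}, sample complexity is studied on instances with a unique optimal answer $i^\star$. For these, let
\begin{equation}\label{eq:T}
\frac1{T_p}=\max_{w\in\Delta_K}\ \inf_{\nu\in\cA_{i^\star}}\sum_aw_a\frac{\|\mu_a-\nu_a\|_p^2}{2\sigma^2},\qquad p\in\{2,\infty\}.
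\end{equation}
The Gaussian characteristic time is $T^\star=T_2$. The closure of each $\cA_i$ is a union of at most $J$ polytopes (Lemma~\ref{lem:pieces}), where
\begin{equation}\label{eq:J}
J=K^2M\quad\text{(known groups)},\qquad J=KM\tbinom KLL^M\quad\text{(latent groups)}.
\end{equation}

\section{Finite-Time Algorithms}
\subsection{Gaussian Rewards}
We first make single observations weakly informative. Let $k=\lceil M/\sigma^2\rceil$. Given a reward $X$, generate independent $\zeta_1,\dots,\zeta_k\sim\mathcal N(0,k\sigma^2I_M)$, with average $\bar\zeta$. A covariance computation shows that the $k$ vectors $(X+\zeta_l-\bar\zeta)/(\sigma\sqrt k)$ are independent Gaussians with identity covariance. We call them \emph{draws}, and pull an arm only when its stock of draws is empty. Thus $N$ draws cost at most $N/k+K$ pulls. The algorithm works with draws, with $\Theta$ rescaled by $1/(\sigma\sqrt k)$. In these units $\|\mu_a-\nu_a\|\le1$ for all $\mu,\nu\in\Theta$.

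\textsc{FM-Soft} finds a candidate $i$ by uniform sampling and then verifies it. Let $\mathcal P_j$ be the polytopes that make up the closure of $\cA_i$. With counts $N_a$ and empirical means $\hmu_a$, define
\begin{equation}\label{eq:Z}
Z_j=\min_{\nu\in\mathcal P_j}\frac12\sum_aN_a\|\hmu_a-\nu_a\|^2,\qquad q_j=\frac{e^{-\eta Z_j}}{\sum_{j'}e^{-\eta Z_{j'}}},
\end{equation}
and let $\nu^j$ be the minimizer. A new draw $X$ from arm $a$ earns the reward
\begin{equation}\label{eq:r}
r=\sum_jq_jD_j+2b_a,\qquad D_j=\tfrac12\|X-\nu^j_a\|^2-\tfrac12\|X-\hmu_a\|^2,\qquad b_a=\frac{c_M}{N_a},
\end{equation}
where $q_j,\nu^j,\hmu_a,N_a$ are taken before the draw. For a sufficiently large absolute constant $C_0$, the parameters are
\begin{gather*}
V=K\log K+\log J,\qquad W=\ell+KM+V,\qquad H=\lceil C_0W^4\rceil,\qquad c_M=2M+16\log H,\\
\eta=\min\{1/6,\sqrt{V/\ell}\},\qquad\alpha=\eta/(6K),\qquad\epsilon_s^2=2^{1-s}\log\bigl(4KMH^2(s+1)^2\bigr),\\
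\beta=(1+1/\ell)\bigl(\ell+\tfrac{KM}2\log(1+\ell(H+1))\bigr).
\end{gather*}

\begin{algorithm}[ht]
\caption{\textsc{FM-Soft}: Few-for-Many Soft-Minimum Verification}\label{alg:soft}
\begin{algorithmic}[1]
\Loop\Comment{one epoch, using only new draws}
\State For $s=0,1,\dots$, bring each arm to $2^s$ draws, until some $i$ has $\dist_\infty(\hmu,\cA_i)>2\epsilon_s$
\State $n\gets\max\{2^s,\lceil4c_M\rceil\}$; discard the data; take $n$ draws of each arm; $\widehat G\gets0\in\mathbb R^K$
\For{$t=1,\dots,Hn$}
\State Compute $Z_j,\nu^j,q_j$ by Eq.~\eqref{eq:Z}; \textbf{if} $\min_jZ_j\ge\beta$ \textbf{then return} $i$
\State $\omega_a\gets e^{\alpha\widehat G_a}/\sum_be^{\alpha\widehat G_b}$ and $p_a\gets(1-\eta)\omega_a+\eta/K$ for all $a$
\State Choose $A_t\sim p$, take one draw of $A_t$, and compute $r_t$ by Eq.~\eqref{eq:r}
\State $\widehat G_{A_t}\gets\widehat G_{A_t}+r_t/p_{A_t}$; update $N_{A_t}$ and $\hmu_{A_t}$
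\EndFor
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Second-order sample complexity]\label{thm:upper}
In the Gaussian model, \textsc{FM-Soft} is $\delta$-correct. On every instance with a unique optimal answer,
\[
\E_\mu[\tau]\le T^\star\Bigl[\ell+C\sqrt{V\ell}+CKM\Lambda\Bigr]+K,\qquad\Lambda=\log^2W+\log\log(8kT^\star).
\]
Here $V=O(K\log K+\log M)$ for known groups, and $V=O(K\log K+\log M+M\log L)$ for latent groups.
\end{theorem}

The reward in Eq.~\eqref{eq:r} depends on the noise through one linear functional, and its variance is at most a constant times its mean. The cost of estimating $M$-dimensional means enters only through the bonuses $b_a$, whose sum is $\widetilde O(KM)$. This is why $KM$ appears additively. The term $M\log L$ is the logarithm of the number of assignments of objectives to representatives.

\paragraph{Computationally Efficient Implementation.}
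With known groups, a step solves at most $K^2M$ convex quadratic programs. With latent groups, the $L^M$ assignments need not be enumerated. Appendix~\ref{app:comp} gives a variant that solves $K^{O(L)}\mathrm{poly}(M,\ell)$ small convex programs per step and satisfies Theorem~\ref{thm:upper} with $V$ increased by $O(\log W)$.

\subsection{Dependent Sub-Gaussian Rewards}
When coordinates may be dependent, we use only one coordinate of each arm as evidence against a given alternative. The following procedure, \textsc{FM-Opt}, adapts the Optimistic Track-and-Stop of \citet{DKM19} to the supremum norm. It does use an optimization oracle. Rescale so that $\sigma=1$, and set $z_{1,a}=1$ for all $a$. In round $t=1,2,\dots$, do the following.
\begin{enumerate}
\item Bring each arm $a$ to $N_{t,a}=\lceil z_{t,a}\rceil$ pulls. Set $x_t=\log(4KMt^3)$ and $\epsilon_{t,a}=\sqrt{2x_t/N_{t,a}}$.
\item Return any $i$ with $\inf_{\nu\in\cA_i}\sum_aN_{t,a}\|\hmu_a-\nu_a\|_\infty^2\ge2\beta_t$, where
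$\beta_t=(1+1/\ell)(\ell+K\log M+\frac K2\log(1+\ell t))$.
\item If there is none, let $(i_t,w_t)$ maximize $\inf_{\nu\in\cA_i}\sum_aw_a(\|\hmu_a-\nu_a\|_\infty+\epsilon_{t,a})^2$ over answers $i$ and $w\in\Delta_K$. Set $z_{t+1}=z_t+w_t$.
\end{enumerate}

\begin{theorem}[Dependent coordinates]\label{thm:subg}
In the sub-Gaussian model, \textsc{FM-Opt} is $\delta$-correct. On every instance with a unique optimal answer,
\[
\E_\mu[\tau]\le T_\infty\Bigl(\sqrt\ell+C\sqrt K\log\bigl(KM\ell(2+T_\infty)\bigr)\Bigr)^2+3K.
\]
\end{theorem}

To compare with \citet{Xue26}, we recall their gaps. For latent groups with optimum $S^\star$, put $\bar\Delta(S)=(\Phi(S)-\Phi(S^\star))/(8\max_m\lambda_m)$ and $\bar\Delta_{\min}=\min_{S\ne S^\star}\bar\Delta(S)$. Then
\[
\Gamma_a=\max\Bigl\{\bar\Delta_{\min},\ \min\Bigl\{\min_{S\ni a}\bar\Delta(S),\ \min_m\frac{\mu_m^\star-\mu_{a,m}}4\Bigr\}\Bigr\}.
\]
For known groups, $\Gamma_a$ is the minimum over $q$ of this quantity, computed with $L=1$ on $G_q$.

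\begin{proposition}[Comparison with the elimination bounds]\label{prop:compare}
In both settings, $T^\star\le T_\infty\le2\sigma^2\sum_a\Gamma_a^{-2}$. For $K=4$, $M=3$, $L=2$ and unit weights, there are instances with $T_\infty\le800\sigma^2$ on which $\sum_a\Gamma_a^{-2}$ is arbitrarily large.
\end{proposition}

The elimination bounds hold with high probability, and ours in expectation. To have both, run the two algorithms side by side at level $\delta/2$ and give the eliminator one pull in every $h\ge2$. Its bound is then multiplied by $h$, and ours by $h/(h-1)$.

\section{Information-Theoretic Lower Bound}
\begin{theorem}[Second-order lower bound]\label{thm:lower}
Consider the Gaussian model with $\sigma=1$. Let $\delta\le1/20$ and $K,M\ge C$, and let $L$, or $Q$ for known groups, be at most $\min\{K,M\}/2$. There are weights, and for known groups a partition, with the following property. For every $\delta$-correct algorithm, some instance with a unique optimal answer and $T^\star\le(KM\ell)^C$ satisfies
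\[
\E_\mu[\tau]\ge T^\star\Bigl[\ell+c\sqrt{K\ell}+\frac{cKM}{\log^5M}\Bigr].
\]
For latent groups with $L\ge2$, the term $c\sqrt{M\ell}/\log^5M$ can be added inside the bracket.
\end{theorem}

In this range of parameters, Theorems~\ref{thm:upper} and~\ref{thm:lower} together give
\[
\sup_{\text{weights, groups}}\ \inf_{\text{algorithms}}\ \sup_\mu\Bigl(\frac{\E_\mu[\tau]}{T^\star}-\ell\Bigr)=
\begin{cases}\widetilde\Theta(\sqrt{K\ell}+KM),&\text{known groups, or }L=1,\\ \widetilde\Theta(\sqrt{(K+M)\ell}+KM),&\text{latent groups, }L\ge2.\end{cases}
\]
Here $\mu$ ranges over instances with a unique optimal answer and $T^\star\le(KM\ell)^C$, and $\widetilde\Theta$ hides powers of $\log(KM\ell)$. The additive $K$ in Theorem~\ref{thm:upper} is absorbed because $T^\star\ge2/M$. For $M\gg K$ and small $\delta$, not knowing the groups therefore has a cost that the characteristic time does not record.

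\section{Conclusion and Future Work}
We have determined the worst-case excess of Gaussian few-for-many identification up to logarithmic factors, in both group settings. Three limitations remain. The logarithmic factors do not match. The hard instances depend on $\delta$ and use one small weight, so a fixed instance or equal weights may allow a smaller excess. Finally, we do not claim that $T_\infty$ is optimal for dependent coordinates.

\appendix
\section{Analysis of the Gaussian Method: \textsc{FM-Soft}}
In this appendix, time and means are measured in the units of draws.

\subsection{Alternative sets and confidence bounds}
\begin{lemma}\label{lem:pieces}
The closure of $\cA_i$ is a union of at most $J$ nonempty polytopes, with $J$ as in Eq.~\eqref{eq:J}.
\end{lemma}
\begin{proof}
A set $S$ is not optimal at $\nu$ exactly when there are a set $S'$ of $L$ arms, a map $\pi:[M]\to S'$, an objective $m_0$ and an arm $b_0$ such that
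\begin{equation}\label{eq:piece}
\lambda_m(\nu_{b,m}-\nu_{\pi(m),m})<\lambda_{m_0}(\nu_{b_0,m_0}-\nu_{a,m_0})\qquad\text{for all }m\in[M],\ b\in[K],\ a\in S.
\end{equation}
The system is infeasible if $b_0\in S$ or $\pi(m_0)\in S$. Otherwise it is solved by giving $\nu_{b_0,m_0}$ and $\nu_{\pi(m_0),m_0}$ a common positive value and setting the other entries to zero. The closure of its solution set in $\Theta$ is then given by the weak inequalities. For known groups, apply this with $L=1$ inside the group of $m_0$.
\end{proof}

The next lemma is the standard method of mixtures.

\begin{lemma}\label{lem:mix}
Fix $v>0$ and any sampling rule. For standard Gaussian noise, with probability at least $1-\delta$, at all times
\[
\sum_a\frac{N_a^2\|\hmu_a-\mu_a\|^2}{2(N_a+v)}<\ell+\frac M2\sum_a\log(1+N_a/v).
\]
In the sub-Gaussian model with $\sigma=1$, the same holds with $\|\cdot\|_\infty$ on the left and $\ell+K\log M+\frac12\sum_a\log(1+N_a/v)$ on the right.
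\end{lemma}
\begin{proof}
Let $\Sigma_a=N_a(\hmu_a-\mu_a)$. Integrate the martingale $\exp\sum_a(\langle u_a,\Sigma_a\rangle-N_a\|u_a\|^2/2)$ against independent $\mathcal N(0,1/v)$ coordinates of $u$. The result is $\prod_a(1+N_a/v)^{-M/2}\exp(\|\Sigma_a\|^2/(2(N_a+v)))$, and Ville's inequality applies. In the sub-Gaussian model, fixing one coordinate per arm gives a supermartingale of the same form with $M=1$. Take a union bound over the $M^K$ choices.
\end{proof}

During verification, $n\le N_a\le(H+1)n$. Taking $v=n/\ell$ shows that, with probability at least $1-\delta$,
\begin{equation}\label{eq:valid}
\tfrac12\textstyle\sum_aN_a\|\hmu_a-\mu_a\|^2<\beta\qquad\text{throughout verification.}
\end{equation}
Put $e_a=\frac12\|\hmu_a-\mu_a\|^2$. A \emph{violation} is a moment of verification at which $e_a>b_a$ for some $a$.

\begin{lemma}\label{lem:viol}
Given the candidate and $n$, a violation occurs with probability at most $H^{-2}$.
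\end{lemma}
\begin{proof}
Cover $[n,(H+1)n]$ by at most $H$ intervals $[N'/2,N']$. Let $\Sigma(N)$ be the sum of the first $N$ noise vectors of a given arm. A violation by this arm within one interval implies $\|\Sigma(N)\|^2>2Nc_M\ge N'c_M$ for some $N\le N'$. The submartingale $\exp(\|\Sigma(N)\|^2/(4N'))$ has mean $2^{M/2}$ at $N=N'$. Doob's inequality bounds the probability by $2^{M/2}e^{-c_M/4}\le H^{-4}$. Sum over the intervals and the $K\le H$ arms.
\end{proof}

\subsection{Length of verification}
Let $T_i$ be defined as $T_2$ in Eq.~\eqref{eq:T}, with $\cA_i$ in place of $\cA_{i^\star}$ and unit variance. Let $\tau'$ be the first $t\ge0$ such that, after $t$ verification steps, $\min_jZ_j\ge\beta$, or there is a violation, or $t=Hn$.

\begin{lemma}\label{lem:verify}
Given $n$ and a candidate $i$ with $T_i<\infty$,
\[
\E[\tau']\le UT_i,\qquad U=\ell+C\bigl(\sqrt{V\ell}+V+KM\log^2H\bigr),
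\]
where $C$ does not depend on $C_0$.
\end{lemma}
\begin{proof}
Condition on the past before a step $t\le\tau'$, so that $e_a\le b_a\le1/4$ for all $a$. Put $g_{j,a}=\frac12\|\mu_a-\nu_a^j\|^2\le\frac12$ and $g_a=\sum_jq_jg_{j,a}$. If arm $a$ is chosen and $\xi=X-\mu_a$, then
\begin{equation}\label{eq:D}
D_j=g_{j,a}+\langle\xi,\mu_a-\nu_a^j\rangle-e_a-\langle\xi,\mu_a-\hmu_a\rangle.
\end{equation}
Hence $r_t$ is Gaussian with mean $f_a=f_{t,a}=g_a-e_a+2b_a$, and
\begin{equation}\label{eq:moments}
g_a+e_a\le f_a\le g_a+2b_a\le1,\qquad\operatorname{Var}(r_t)=\Bigl\|\hmu_a-\sum_jq_j\nu_a^j\Bigr\|^2\le4e_a+4g_a\le4f_a.
\end{equation}
Let $G=\E\sum_{t\le\tau'}f_{t,A_t}$. We bound $G$ from both sides. Optional stopping applies because $\tau'\le Hn$.

\emph{Step 1: Exp3 collects reward at almost the optimal rate.}
Let $\Xi=\alpha^{-1}\log\sum_ae^{\alpha\widehat G_a}$. If arm $a$ is chosen, $\Xi$ increases by at most $\alpha^{-1}\omega_a(e^{ur_t}-1)$, where $u=\alpha/p_a\le1/6$. By Eq.~\eqref{eq:moments} and $e^z-1\le z+z^2$ on $[0,1]$,
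\[
\E[e^{ur_t}]-1\le e^{uf_a+2u^2f_a}-1\le uf_a(1+6u).
\]
Moreover, $(1-\eta)\omega_a(1+6\alpha/p_a)\le(1-\eta)\omega_a+6\alpha=p_a$. The expected increase of $\Xi$ is therefore at most $\sum_a\omega_af_a(1+6\alpha/p_a)\le(1-\eta)^{-1}\sum_ap_af_a$.

Let $w$ attain the maximum that defines $T_i$. Every $\nu^j$ lies in the closure of $\cA_i$, so $\sum_aw_af_a\ge\sum_aw_ag_a\ge1/T_i$. Also $\Xi\ge\sum_aw_a\widehat G_a$, the expected increase of $\widehat G_a$ is $f_a$, and $\Xi$ starts at $\alpha^{-1}\log K$. It follows that
\begin{equation}\label{eq:step1}
\frac{\E[\tau']}{T_i}\le\frac G{1-\eta}+\frac{6K\log K}\eta.
\end{equation}

\emph{Step 2: reward becomes evidence.}
Let $F(\nu)$ be the function minimized in Eq.~\eqref{eq:Z}, and let $\rho=N_a/(N_a+1)$. After the draw, $F(\nu)$ becomes $F(\nu)+\frac12\|X-\nu_a\|^2-\frac\rho2\|X-\hmu_a\|^2$. For $\nu\in\mathcal P_j$, convexity of $\mathcal P_j$ gives $F(\nu)\ge Z_j+\frac{N_a}2\|\nu_a-\nu_a^j\|^2$. In addition, $N_a\|\nu_a-\nu^j_a\|^2+\|X-\nu_a\|^2\ge\rho\|X-\nu_a^j\|^2$. So $Z_j$ increases by at least $\rho D_j$.

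Let $\Psi$ be $-\eta^{-1}$ times the logarithm of the average of $e^{-\eta Z_j}$ over $j$. Then $0\le\Psi\le\min_jZ_j+\eta^{-1}\log J$, and the increase of $\Psi$ is at least
\[
Y_t=-\frac1\eta\log\sum_jq_je^{-\eta\rho D_j}.
\]
The last two terms of Eq.~\eqref{eq:D} do not depend on $j$. Take them out of the logarithm and apply Jensen's inequality to the rest:
\[
\E[Y_t\mid A_t=a]\ge-\frac1\eta\log\sum_jq_je^{-\eta\rho(1-\eta\rho)g_{j,a}}-e_a\ge\rho(1-\eta)^2g_a-e_a\ge(1-2\eta)f_a-4b_a.
\]
The second inequality uses $-\log z\ge1-z$ and $1-e^{-y}\ge(1-\eta)y$ for $0\le y\le\eta$. The third uses $(1-\rho)g_a\le b_a$, $e_a\le b_a$ and $g_a\ge f_a-2b_a$. The bonuses satisfy $\sum_{t\le\tau'}b_{A_t}\le\mathsf B:=Kc_M(1+\log(H+1))$. Thus
\[
\E\sum_{t\le\tau'}Y_t\ge(1-2\eta)G-4\mathsf B.
\]

\emph{Step 3: the evidence is bounded.}
If $\tau'\ge1$, then $\min_jZ_j<\beta$ before the last step, so $\sum_{t<\tau'}Y_t\le\beta+\eta^{-1}\log J$. By Jensen's inequality, $Y_t\le\rho\sum_jq_jD_j\le|r_t|$. Hence $Y_{\tau'}\le\frac\eta5\sum_{t\le\tau'}r_t^2+\frac2\eta$. Eq.~\eqref{eq:moments} gives $\E\sum_{t\le\tau'}r_t^2\le5G$. Together with Step 2, this yields
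\[
(1-3\eta)G\le\beta+4\mathsf B+(\log J+2)/\eta.
\]
Insert this into Eq.~\eqref{eq:step1}. The claim follows from $[(1-\eta)(1-3\eta)]^{-1}\le1+12\eta$, $\ \beta+4\mathsf B\le\ell+CKM\log^2H$, $\ \eta\ell\le\sqrt{V\ell}$ and $V/\eta\le6V+\sqrt{V\ell}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
Since $U\le CW\log^2H$, we can fix $C_0$ so that $2H^{-2}+KU/H\le1/(2\ell)$. Consider one epoch. Let $\mathcal E$ be the event that $\|\hmu-\mu\|_\infty\le\epsilon_s$ at every stage of line 2. A union bound gives $\PP(\mathcal E^c)\le H^{-2}$.

\emph{Correctness.}
On $\mathcal E$, any candidate $i$ has $\dist_\infty(\mu,\cA_i)>\epsilon_s$. It is therefore optimal, and uniform weights give $T_i\le2K/\epsilon_s^2\le Kn$. By Lemmas~\ref{lem:viol} and~\ref{lem:verify} and Markov's inequality, another epoch is started with probability at most $2H^{-2}+KU/H\le1/(2\ell)$. On every instance, the expected number of epochs is thus at most $1+1/\ell\le2$. An epoch returns a wrong answer only if $\mathcal E$ fails and then Eq.~\eqref{eq:valid} fails on the new draws. The total error probability is at most $2H^{-2}\delta\le\delta$.

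\emph{Cost of finding a candidate.}
Let $i^\star$ be the unique optimal answer, $T=T_{i^\star}=kT^\star\ge2$ and $d=\dist_\infty(\mu,\cA_{i^\star})$. Then $1/T\le Md^2/2$. The radii $\epsilon_s$ decrease; let $s_0$ be the first stage with $\epsilon_{s_0}\le d/4$. If $s_0\ge1$, minimality gives $2^{s_0}\le32MT\log(4KMH^2s_0^2)$. In all cases, then, $2^{s_0}\le CMT\Lambda$.

Continuing past a stage $s\ge s_0$ requires $\|\hmu-\mu\|_\infty\ge d/2$. This has probability at most $2KM\exp(-2^sd^2/8)\le\exp(-2^{s-s_0})$. Consequently $(\E n^2)^{1/2}\le CMT\Lambda$. Lines 2 and 3 use at most $2Kn$ draws.

\emph{Total cost.}
On $\mathcal E$ the candidate is $i^\star$. If there is also no violation, verification lasts $\tau'$ steps. The remaining event has probability at most $2H^{-2}$, and verification never exceeds $Hn$ steps. By Cauchy--Schwarz, this event contributes at most $\sqrt2(\E n^2)^{1/2}$ to the expectation. An epoch therefore uses at most $UT+CKMT\Lambda$ draws in expectation. Multiply by $1+1/\ell$, note that $V\le CKM\Lambda$, and convert draws to pulls.\qed

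\subsection{Avoiding the enumeration of assignments}\label{app:comp}
Write the rescaled $\Theta$ as $[0,\varsigma]^{K\times M}$. Let $S$ be the candidate and $\widetilde\mu$ the empirical mean after line 3. For a feasible system \eqref{eq:piece}, put $\gamma(\nu)=\nu_{b_0,m_0}-\max_{a\in S}\nu_{a,m_0}$. Let $h_0=(2\beta K(H+1)n)^{-1/2}$ and $h=\varsigma/\lceil\varsigma/h_0\rceil$. Let $\theta$ range over $0$ and the multiples of $h$ in $[0,\varsigma]$ that lie within $2\sqrt{2\beta/n}+h$ of $\gamma(\widetilde\mu)$. There are at most $4+16\beta\sqrt{K(H+1)}\le H^2$ such values. Replace the polytope by the sets
\[
\{\nu\in\Theta:\ \gamma(\nu)\ge\theta,\quad\lambda_m(\nu_{b,m}-\nu_{\pi(m),m})\le\lambda_{m_0}\theta\ \text{ for all }b,m\}.
\]
Use the threshold $\beta+2$, and replace $V$ by $V+2\log H$ in the definition of $\eta$. The new sets are nonempty polytopes inside the old one, fixed before the first verification step. So Lemma~\ref{lem:verify} holds with the new $V$.

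For correctness, suppose that $\mu$ satisfies \eqref{eq:piece} and that Eq.~\eqref{eq:valid} holds. Then $\|\widetilde\mu-\mu\|_\infty<\sqrt{2\beta/n}$, so rounding $\gamma(\mu)$ up to a multiple of $h$ gives an allowed $\theta$. Raise the entry $(b_0,m_0)$ of $\mu$ until $\gamma=\theta$ or the entry reaches $\varsigma$. In the latter case, cap the entries $(a,m_0)$, $a\in S$, at $\varsigma-\theta$. Since $b_0,\pi(m_0)\notin S$, the result lies in the set indexed by $\theta$. At most $K$ entries have moved, each by at most $h$. Therefore $\sqrt{2\min_jZ_j}<\sqrt{2\beta}+1/\sqrt{2\beta}$, which gives $\min_jZ_j<\beta+2$. The proof of Theorem~\ref{thm:upper} now applies unchanged.

For fixed $(S',m_0,b_0,\theta)$, each new set is a product over objectives, and its $m$-th factor depends on $\pi$ only through $\pi(m)$. Hence $Z_j$ and $D_j$ are sums over $m$, and the weights $e^{-\eta Z_j}$ factorize. All sums over $\pi$ can be computed from $ML$ projections in $\mathbb R^K$.

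Line 2 asks, for each $S$, whether a box meets the closure of $\cA_S$. For $m\ne m_0$, it is best to put the arms of $S'$ at their upper endpoints and the other arms at their lower endpoints. This leaves one linear program for each $(S,S',m_0,b_0,\pi(m_0))$.

\section{Analysis of the Sub-Gaussian Method: \textsc{FM-Opt}}
\subsection{Proof of Theorem~\ref{thm:subg}}
Since $1\le N_{t,a}\le t$, correctness follows from Lemma~\ref{lem:mix} with $v=1/\ell$.

Call round $t$ \emph{good} if $\|\hmu_a-\mu_a\|_\infty\le\epsilon_{t,a}$ for all $a$. By a union bound over arms, objectives and counts, round $t$ is reached and bad with probability at most $2KMte^{-x_t}=1/(2t^2)$. The expected number of bad rounds is at most one. In a good round $s$ that does not stop, the maximum in step 3 is at least $2/T_\infty$. Thus, for every $\nu\in\cA_{i^\star}$,
\[
\sum_aw_{s,a}\bigl(\|\mu_a-\nu_a\|_\infty+2\epsilon_{s,a}\bigr)^2\ge2/T_\infty.
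\]
If $i_s=i^\star$, this is the triangle inequality. Otherwise $\mu\in\cA_{i_s}$, and evaluating the infimum at $\mu$ gives $\sum_aw_{s,a}(2\epsilon_{s,a})^2\ge2/T_\infty$, which is stronger.

Let $t$ be a good round that does not stop, preceded by $n$ good rounds. We have $\sum_{s<t}w_{s,a}\le N_{t,a}$. Also $\sum_{s<t}w_{s,a}/z_{s,a}\le2\log t$, because $u\le2\log(1+u)$ on $[0,1]$. Summing the display and applying Minkowski's inequality twice gives
\[
\sqrt{2n/T_\infty}\le\Bigl(\sum_aN_{t,a}\|\hmu_a-\nu_a\|_\infty^2\Bigr)^{1/2}+\sqrt{2Kx_t}+4\sqrt{Kx_t\log t}.
\]
Take the infimum over $\nu\in\cA_{i^\star}$. The first term on the right becomes less than $\sqrt{2\beta_t}$. So $n\le T_\infty\varphi(t)$, where $\varphi(t)=(\sqrt\ell+C\sqrt K\log(2KM\ell t))^2$ is increasing and concave for $t\ge1$.

Let $R$ count the rounds among the first $t_0$ that do not stop, and put $y=1+\E R$. At most $1+T_\infty\varphi(R+1)$ of these rounds are good, so Jensen's inequality gives $y\le3+T_\infty\varphi(y)$. This forces $\log y\le C\log(KM\ell(2+T_\infty))$. Substitute this bound into $\varphi(y)$ and let $t_0\to\infty$. The number of pulls exceeds the number of non-stopping rounds by at most $2K$, and the theorem follows.\qed

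\subsection{Proof of Proposition~\ref{prop:compare}}
The inequality $T^\star\le T_\infty$ is immediate. Suppose that $\|\nu_a-\mu_a\|_\infty\le\Gamma_a$ for all $a$, and fix $S\ne S^\star$. Each ideal value changes by at most $\bar\Delta_{\min}$, and the means of arms in $S\cup S^\star$ change by at most $\bar\Delta(S)$. So the losses of $S$ and $S^\star$ each change by at most $(\Phi(S)-\Phi(S^\star))/4$, and $S^\star$ remains optimal. For known groups, argue in each group. Every alternative thus has $\|\nu_a-\mu_a\|_\infty>\Gamma_a$ for some $a$. Choosing $w_a\propto\Gamma_a^{-2}$ proves the second inequality.

For the example, take the rows $(1,\frac34,0)$, $(0,0,1)$, $(0,0,\frac34-\xi)$ and $(0,1,0)$, with $0<\xi<\frac12$. Then $\Phi(\{1,2\})=\frac14$ and $\Phi(\{1,3\})=\frac14+\xi$, and all other pairs have loss $1$. Hence $\Gamma_1=\xi/8$. If $\|\nu-\mu\|_\infty\le1/10$, the loss of $\{1,2\}$ is $\nu_{4,2}-\nu_{1,2}\le0.45$. The pair $\{1,3\}$ has the same shortfall on objective 2, and all other pairs have loss at least $0.8$. So $\{1,2\}$ is optimal at $\nu$, and uniform weights give $T_\infty\le800\sigma^2$.\qed

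\section{Proof of Theorem~\ref{thm:lower}}
We construct two priors that the algorithm cannot distinguish in time, although their characteristic times differ. Throughout, $\sigma=1$, $\delta\le1/20$, and a $\delta$-correct algorithm is fixed.

\subsection{No algorithm stops much earlier than $T^\star\ell$}
\begin{lemma}\label{lem:early}
Let $\ell'=\max\{\ell/16,\ \ell-11\sqrt\ell\}$. On every instance with a unique optimal answer,
\[
\E_\mu[(\ell-\tau/T^\star)_+]\le4\sqrt\ell,\qquad\PP_\mu(\tau<T^\star\ell')\le3/8.
\]
\end{lemma}
\begin{proof}
It suffices to prove both bounds with an arbitrary $T<T^\star$ in place of $T^\star$. Compactness of $\Delta_K$ and the minimax theorem give finitely many $\nu^j\in\cA_{i^\star}$ and probabilities $q_j$ such that $\sum_jq_j\|\mu_a-\nu_a^j\|^2/2\le1/T$ for every $a$. Let $\mathcal L_j(t)$ be the log-likelihood ratio of $\mu$ to $\nu^j$ after $t$ pulls. Then $\sum_jq_j\mathcal L_j(t)\le t/T+\mathcal M_t$, where $\mathcal M$ is a centered martingale whose increments have conditional variance at most $2/T$.

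Let $E$ be the event of stopping with answer $i^\star$. By change of measure,
\[
\E_\mu[(\ell-\mathcal L_j(\tau))_+\mathbf1_E]\le\E_\mu[e^{\ell-\mathcal L_j(\tau)}\mathbf1_E]=e^\ell\,\PP_{\nu^j}(E)\le1.
\]
With $n=\lfloor T\ell\rfloor$, we have
\[
(\ell-\tau/T)_+\le\ell\,\mathbf1_{\{\tau<\infty\}\setminus E}+\sum_jq_j(\ell-\mathcal L_j(\tau))_+\mathbf1_E+|\mathcal M_{\tau\wedge n}|.
\]
The expectation is at most $\ell\delta+1+\sqrt{2\ell}\le4\sqrt\ell$. Markov's inequality then gives $\PP_\mu(\tau<T(\ell-11\sqrt\ell))\le4/11$.

Now let $n=\lfloor T\ell/16\rfloor$ and $p=\PP_\mu(E,\tau\le n)$. Data processing gives $\E_\mu\mathcal L_j(\tau\wedge n)\ge p\ell-\log2$. Averaging over $j$ yields $p\ell-\log2\le\ell/16$. Hence $\PP_\mu(\tau\le n)\le\frac1{16}+\frac{\log2}{\log20}+\frac1{20}<\frac38$.
\end{proof}

\subsection{Instances with two competing answers}
Put $\varepsilon=1/(10\ell)$ and $\kappa=\varepsilon^{3/2}/\sqrt{KM}$. Choose disjoint sets of arms $P,P',B,F$ with $|P|=|P'|\in\{1,2\}$, $B\ne\emptyset$ and $|F|=L-|P|$. The objectives are as follows, and all unspecified means are zero.
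\begin{itemize}
\item \emph{Guards}, of weight $1$. For each $(a,a')\in P\times P'$, one guard has mean $1$ on $a$ and $a'$. For each $f\in F$, one guard has mean $1$ on $f$.
\item One \emph{anchor}, of weight $\kappa$, with mean $1$ on $P'$.
\item \emph{Tests}, of weight $1$. Test $m$ has mean $\frac12$ on $P$, mean $\frac{1+\kappa}2+x_{b,m}$ on $b\in B$, and mean $\frac{1-\kappa}2-x_{a,m}$ on $a\in P'$.
\end{itemize}
The offsets satisfy $\|x\|_\infty\le\kappa^2$. The set $P\cup F$ has loss $\kappa$. The set $P'\cup F$ has loss $\kappa+\max_mz_m(x)$, where
\[
z_m(x)=\max_{b\in B}x_{b,m}+\min_{a\in P'}x_{a,m}.
\]
Every other set of $L$ arms misses a guard and has loss $1$. Let $\cY=\{y:z_m(y)\le0\text{ for all }m\}$. For $x\notin\cY$, the unique optimum is $P\cup F$, and we define
\[
\frac1{T^\circ(x)}=\max_w\inf_{y\in\cY}\frac12\sum_{a\in B\cup P'}w_a\|x_a-y_a\|^2,
\]
where $w$ ranges over probability vectors on $B\cup P'$. For known groups, take $|P|=1$ and $L=Q$. Make each guard of $F$ a singleton group, and put all other objectives in one group. The arguments below then apply to that group without change.

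\begin{lemma}\label{lem:reduce}
For these instances, $T^\circ\le T^\star\le T^\circ/(1-3\varepsilon)$.
\end{lemma}
\begin{proof}
Clipping $y\in\cY$ to $[-\kappa^2,\kappa^2]$ keeps it in $\cY$ and brings it closer to $x$. Subtracting an arbitrarily small constant then gives an instance whose unique optimum is $P'\cup F$. This proves $T^\circ\le T^\star$.

Let $w$ attain $T^\circ$, let $w'_a=(1-\varepsilon)w_a+\varepsilon/K$ for $a\in[K]$, and let $r=\sqrt{2K/(\varepsilon T^\circ)}$. Since $0\in\cY$, we have $1/T^\circ\le M\kappa^4/2$, and so $r\le\kappa\varepsilon\le\kappa/20$. Consider an alternative $\nu$. If $\|\nu-\mu\|_\infty>r$, its $w'$-weighted divergence is at least $1/T^\circ$.

Otherwise, $P\cup F$ has loss at most $\kappa+2\kappa r$ under $\nu$, and sets that miss a guard have loss at least $1-2r$. So $P'\cup F$ must have loss at most $\kappa+2\kappa r$. The offsets $y$ of $\nu$ thus satisfy $z_m(y)\le2\kappa r$ for all $m$, and subtracting $\kappa r$ from each entry of $y$ gives a point of $\cY$. By the triangle inequality,
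\[
\Bigl(\sum_aw_a\|x_a-y_a\|^2\Bigr)^{1/2}\ge\sqrt{2/T^\circ}-\kappa r\sqrt M=(1-\varepsilon)\sqrt{2/T^\circ}.
\]
Hence $1/T^\star\ge(1-\varepsilon)^3/T^\circ$.
\end{proof}

\begin{lemma}\label{lem:priors}
Let $\pi_0,\pi_1$ be priors on offsets $x\notin\cY$ with $\|x\|_\infty\le\kappa^2$, and let $T_0,\Delta>0$. Suppose that $\pi_0(T^\circ\ge T_0)\ge7/8$ and $\pi_1(T^\circ\le T_0/(1+\Delta))\ge7/8$. Suppose also that the two laws of the history up to $\lfloor T_0\ell\rfloor$ pulls are within total variation $1/8$. Then some instance in the support of $\pi_1$ satisfies
\[
\E_\mu[\tau]/T^\star\ge\ell+\Delta\ell/128-7\sqrt\ell.
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:early}, the event $\tau<T_0\ell'$ has probability at most $1/2$ under $\pi_0$, and hence at most $5/8$ under $\pi_1$. So under $\pi_1$, with probability at least $1/4$,
\[
\tau/T^\star\ge(1-3\varepsilon)(1+\Delta)\ell'\ge\ell-12\sqrt\ell+\Delta\ell/32.
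\]
This bounds the mean of the positive part of $\tau/T^\star-\ell$ from below. The negative part has mean at most $4\sqrt\ell$ by Lemma~\ref{lem:early}.
\end{proof}

\begin{lemma}[Moment matching]\label{lem:moment}
For each integer $j\ge3$ there are finitely supported laws $\rho_0$ on $[-1,0]$ and $\rho_1$ on $[-1,1]$ with equal moments of all orders below $j$, and with $\rho_1([j^{-2},1])\ge1/j$. Their convolutions with $\mathcal N(0,1)$ are within total variation $\sqrt{2/j!}$.
\end{lemma}
\begin{proof}
Give the point $t_l=\cos(l\pi/j)$, for $0\le l\le j$, the signed mass $2(-1)^l/j$, halved at $l=0$ and $l=j$. By discrete orthogonality of the Chebyshev polynomials, this measure annihilates polynomials of degree below $j$. Its positive and negative parts are probability measures. Let $\rho_1$ and $\rho_0$ be their images under $t\mapsto(t-t_1)/2$. The point $t_0$ has mass $1/j$ and maps to $\sin^2(\pi/(2j))\ge j^{-2}$.

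The density of $\rho*\mathcal N(0,1)$ relative to $\mathcal N(0,1)$ is $\sum_l\E_\rho[U^l]\mathrm{He}_l/l!$, where the Hermite polynomials $\mathrm{He}_l$ are orthogonal with squared norms $l!$. The two densities therefore differ in $L^2$ by at most $(\sum_{l\ge j}4/l!)^{1/2}\le\sqrt{8/j!}$, and the total variation is at most half of this.
\end{proof}

From now on, $j=\lceil\log M\rceil$ and $s=\kappa^2/(2K)$. For $M\ge C$, we have $M\sqrt{2/j!}\le1/32$ and $M\ge64j^6$.

\subsection{The terms $\sqrt{K\ell}$ and $KM$}
We hide one unusually informative arm in $B$. Take $P'=\{a\}$, and let $B$ contain all $K-L-1\ge K/4$ remaining arms. Number the tests $0,1,\dots,M'$, where $M'=M-L-2\ge M/4$. Set
\[
T_0=8/s^2,\qquad n_1=\lceil16T_0\ell/|B|\rceil,\qquad u=n_1^{-1/2},\qquad\text{so that}\quad\tfrac1{32}\sqrt{K/\ell}\le u/s\le\sqrt K.
\]
Under $\pi_0$, let $x_a=0$. For $b\in B$, let $x_{b,0}=s$ and $x_{b,m}=uU_{b,m}$ for $m\ge1$, with independent $U_{b,m}\sim\rho_0$. Lowering every offset on test $0$ by $s/2$ gives a point of $\cY$, so $T^\circ\ge T_0$.

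Under $\pi_0$, some $b\in B$ receives at most $n_1/16$ of the first $\lfloor T_0\ell\rfloor$ pulls in expectation. It receives more than $n_1$ of them with probability at most $1/16$. Define $\pi_1$ by changing only this row: let $x_{b,0}=s+u/16$ and $U_{b,m}\sim\rho_1$.

The sample mean is sufficient for the first $n_1$ rewards of $b$. By Lemma~\ref{lem:moment}, the two laws of these rewards are within total variation $1/32+M\sqrt{2/j!}\le1/16$. Couple them optimally, and use the same rewards for all other arms. The two histories up to $\lfloor T_0\ell\rfloor$ pulls then differ with probability at most $1/8$.

Under $\pi_1$, put weight $1/2$ on each of $a$ and $b$. Every $y\in\cY$ has $y_{a,m}+y_{b,m}\le0$, so $1/T^\circ\ge\frac18\sum_m(x_{b,m})_+^2$. By Chebyshev's inequality, with probability at least $7/8$, at least $M'/(2j)$ of the $U_{b,m}$ are at least $j^{-2}$. Lemma~\ref{lem:priors} therefore applies with
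\[
\Delta=\frac u{8s}+\frac{u^2M}{8s^2j^5},\qquad\text{for which}\quad\Delta\ell\ge c\bigl(\sqrt{K\ell}+KM/j^5\bigr).
\]
For $K\ge C$, the term $7\sqrt\ell$ is absorbed. This proves the displayed bound of Theorem~\ref{thm:lower}.

\subsection{The term $\sqrt{M\ell}$ for latent groups}
Let $L\ge2$. We may assume $\ell\ge M$, since otherwise $\sqrt{M\ell}\le KM$. We now hide which arm of $P'$ serves each test. Take $P'=\{a,a'\}$, $B=\{b\}$ and $x_b=0$. Arrange the tests in $M'=\lfloor(M-L-3)/2\rfloor\ge M/8$ pairs, and give any leftover test zero offsets. Set
\[
n_1=\lceil24\ell/(M's^2)\rceil,\qquad u=\frac1{2\sqrt{n_1}},\qquad\text{so that}\quad\sqrt{M'/(192\ell)}\le u/s\le1/2.
\]
In pair $l$, the offsets of $(a,a')$ are $(s+uU_l,\,s-uU_l)$ on one test and $(s-uU_l,\,s+uU_l)$ on the other. The $U_l$ are independent, with law $\rho_1$ under $\pi_0$ and law $\rho_0$ under $\pi_1$. We claim that
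\[
T^\circ=2\chi^2/Y,\qquad\text{where}\quad\chi=1+\sqrt2,\quad Y=\sum_mz_m(x)^2=2\sum_l(s-u|U_l|)^2.
\]
Take weights proportional to $(1,1,\sqrt2)$ on $(a,a',b)$. Making $z_m$ nonpositive costs at least $\frac{w_aw_b}{2(w_a+w_b)}z_m^2=z_m^2/(2\chi^2)$, so $T^\circ\le2\chi^2/Y$. Conversely, on each test, lower the offset of $b$ by $z_m/\chi$ and the smaller offset in $P'$ by $\sqrt2z_m/\chi$. Break ties so that $a$ and $a'$ are each lowered once per pair. The result is in $\cY$, and each of the three arms has moved by squared distance $Y/\chi^2$. This proves the claim.

We have $M's^2/2\le Y\le2M's^2$. The first two moments of $\rho_0$ and $\rho_1$ agree, and $|U|=2U_+-U$. Therefore
\[
\E_{\pi_1}Y-\E_{\pi_0}Y=8M'su\,\E_{\rho_1}[U_+]\ge4D,\qquad D=2M'su/j^3.
\]
Each summand $2(s-u|U_l|)^2$ lies in an interval of length $4su$, so $\operatorname{Var}Y\le4M's^2u^2$. Under either prior, $Y$ is within $D$ of its mean with probability at least $1-j^6/M'\ge7/8$. Put $Y_0=\E_{\pi_0}Y+D$, which also lies in $[M's^2/2,2M's^2]$. The first two conditions of Lemma~\ref{lem:priors} hold with
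\[
T_0=2\chi^2/Y_0,\qquad\Delta=2D/Y_0\ge2u/(sj^3).
\]
Since $\chi^2<6$, we have $T_0\ell\le n_1$. Each $U_l$ affects four means, so the first $n_1$ rewards of $a$ and $a'$ contain a sufficient statistic for $U_l$ with law $\mathcal N(U_l,1/(4n_1u^2))=\mathcal N(U_l,1)$. The histories are thus within total variation $M\sqrt{2/j!}\le1/8$. Lemma~\ref{lem:priors} gives an excess of at least $c\sqrt{M\ell}/j^3-7\sqrt\ell$, and the last term is absorbed for $M\ge C$.

Both constructions use the same weights. Taking the worse of the two instances and halving $c$ proves the latent-group statement. In both, $T^\star\le C/s^2\le(KM\ell)^C$.\qed

The hard instances can also be given a unique best arm on every objective, as \citet{Xue26} assume. Indeed, $\E_\mu[\tau]$ is lower semicontinuous in $\mu$, and $T^\star$ is continuous on the open set where the optimal answer is unique. A small perturbation therefore preserves the bound with a smaller $c$.

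\end{document}
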